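\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\spn}{span}

\title{A short optimality proof for the 9-point sparse approximate inverse smoother of the Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Liu and Wang determined the best symmetric 9-point sparse approximate inverse (SPAI) smoother for the two-dimensional (2D) 5-point Laplacian with standard coarsening. Its smoothing factor is $(9+8\sqrt{10})/215$, and their proof is a long case analysis in the stencil parameters. We give a self-contained proof of about one page, with no cases. The symbols of these stencils can be interpolated at three frequencies by basis functions that are nonnegative at all high frequencies. This identifies the optimal stencil at once, and it remains only to maximize one explicit cubic. For the three-dimensional (3D) 7-point Laplacian with standard coarsening, the same argument recovers their optimal symmetric 7-point smoother and gives an optimal symmetric 27-point smoother in closed form.
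\end{abstract}

\noindent\textbf{Key words.} multigrid, smoothing factor, local Fourier analysis, sparse approximate inverse, Lagrange interpolation

\smallskip
\noindent\textbf{AMS subject classifications.} 65N55, 65F10, 41A50

\section{Introduction}
The Poisson equation $-\Delta u=f$ on $(0,1)^d$, $d=2,3$, is the basic model problem for multigrid methods. Central differences on a uniform grid of step $h$ turn it into a linear system
\begin{equation}\label{system}
A_hu_h=b_h,
\end{equation}
where the stencil of $A_h$ has the entry $2d/h^2$ at the center and $-1/h^2$ at each of the $2d$ nearest neighbors. A multigrid solver for \eqref{system} needs a smoother, that is, a cheap iteration that damps the oscillatory part of the error. Local Fourier analysis (LFA) measures this damping by the smoothing factor \cite{TOS}.

Sparse approximate inverse (SPAI) smoothers \cite{BHK,BGMR,TW} multiply the residual by a fixed small stencil, so they are well suited to parallel computation. Finding the best stencil of a given pattern is a min-max problem. Its exact solution is known for symmetric 5-point stencils \cite{BHK,Brandt,BGMR}. Particular 9-point stencils were analyzed in \cite{GH}, and numerical optimization is used in \cite{Brown,Kras}. He, Liu and Wang \cite[Theorem 3.1]{HLW} solved the problem for symmetric 9-point stencils. Their proof, the only one we know of, computes the extreme values of the symbol as functions of two stencil parameters. It then optimizes their ratio over four parameter regions, through six lemmas and three propositions \cite[Appendix A]{HLW}.

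In this paper we prove their theorem without searching the parameter space. We show that, on the high frequencies, the symbol of any symmetric 9-point stencil is a weighted average of its values at three fixed frequencies, with weights that do not depend on the stencil. Hence every stencil can be compared pointwise with the one that inverts $A_h$ exactly at these three frequencies, and that stencil is optimal up to scaling. The proof covers all real values of the parameters and also gives uniqueness.

The 9-point and 7-point stencils and their optimal constants are due to \cite{HLW}. Our three frequencies appear there as the places where the product of the symbols is smallest, and the estimate $x_1x_2\le(x_1+x_2)^2/4$ is used there too. Certifying a best uniform approximation on finitely many points is a classical idea \cite{Rice,RS}. What we add is the nonnegative interpolation formula, which replaces the case analysis. No result of these papers is used in our proofs.

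Section 2 recalls the definition of the smoothing factor and proves the one lemma that we need. Section 3 proves the 2D theorem and then treats the 3D case. Section 4 concludes. Appendix A concerns only the 27-point extension.

\section{A brief review of LFA and an interpolation lemma}
A stencil $M_h$ and a relaxation parameter $\omega\in\R$ define the smoothing step
\[
u_h^{k+1}=u_h^k+\omega M_h(b_h-A_hu_h^k).
\]
The symbol of a stencil with entries $m_j$, $j\in\mathbb Z^d$, is $\widetilde M_h(\theta)=\sum_jm_je^{\mathrm i j\cdot\theta}$. For standard coarsening, the smoothing factor is defined by \cite{TOS}
\[
\mu=\max_{\theta\in T^{\rm H}}\bigl|1-\omega\widetilde M_h(\theta)\widetilde A_h(\theta)\bigr|,
\qquad
T^{\rm H}=\bigl[-\tfrac\pi2,\tfrac{3\pi}2\bigr)^d\setminus\bigl[-\tfrac\pi2,\tfrac\pi2\bigr)^d.
\]
We write $\mu_{\opt}$ for its minimum over all $\omega\in\R$ and all $M_h$ in a given class.

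The substitution $x_i=\cos\theta_i$ maps the set $T^{\rm H}$ of high frequencies onto
\[
X=\{x\in[-1,1]^d:\ x_i\le0\text{ for at least one }i\}.
\]
We have $\widetilde A_h=2s/h^2$, where
\[
s(x)=d-x_1-\dots-x_d,
\]
and $1\le s\le2d$ on $X$. For the stencils considered below, $p=2\omega\widetilde M_h/h^2$ is a real polynomial in $x$, and the smoothing factor is
\begin{equation}\label{mu}
\mu(p)=\max_{x\in X}|1-s(x)p(x)|.
\end{equation}

\begin{lemma}\label{lem}
Let $P$ be a linear space of real polynomials containing $1$ and $s$. Suppose that $z_1,\dots,z_n\in X$, that $\ell_1,\dots,\ell_n\in P$ are nonnegative on $X$, and that
\begin{equation}\label{interp}
p=\sum_ip(z_i)\,\ell_i\qquad\text{for all }p\in P.
\end{equation}
Put $p_*=\sum_i\ell_i/s(z_i)$, and let $\kappa$ be the maximum of $sp_*$ on $X$, attained at $x_*$. Then
\[
\min_{p\in P}\mu(p)=\frac{\kappa-1}{\kappa+1},\qquad\text{attained by }\ p=\frac{2}{\kappa+1}\,p_*.
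\]
If $\ell_i(x_*)>0$ for all $i$, there is no other minimizer.
\end{lemma}

\begin{proof}
By \eqref{interp} for $p=s$ and $p=1$, and by the Cauchy--Schwarz inequality,
\[
sp_*=\Bigl(\sum_is(z_i)\ell_i\Bigr)\Bigl(\sum_i\frac{\ell_i}{s(z_i)}\Bigr)\ge\Bigl(\sum_i\ell_i\Bigr)^2=1\quad\text{on }X.
\]
Thus $1\le sp_*\le\kappa$ on $X$, and so $p=2p_*/(\kappa+1)$ has $\mu(p)\le(\kappa-1)/(\kappa+1)$.

Now let $p\in P$ be arbitrary and write $\mu=\mu(p)$. By \eqref{mu}, $p(z_i)\ge(1-\mu)/s(z_i)$ for each $i$. As the $\ell_i$ are nonnegative, \eqref{interp} gives $p\ge(1-\mu)p_*$ on $X$. Therefore
\[
1+\mu\ge s(x_*)p(x_*)\ge(1-\mu)\kappa,
\]
that is, $\mu\ge(\kappa-1)/(\kappa+1)$. If all $\ell_i(x_*)>0$, equality forces $p(z_i)=(1-\mu)/s(z_i)$ for each $i$, so $p=(1-\mu)p_*=2p_*/(\kappa+1)$.
\end{proof}

\section{Optimality of the SPAI smoothers}
\subsection{2D case}
Let $d=2$. The symmetric 9-point stencils are
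\[
\Upsilon(\alpha,\beta,\gamma)=h^2\begin{bmatrix}\gamma&\beta&\gamma\\ \beta&\alpha&\beta\\ \gamma&\beta&\gamma\end{bmatrix},
\qquad\alpha,\beta,\gamma\in\R.
\]
This class contains the Jacobi smoother, the element-wise Vanka smoother and the best 5-point smoother. With optimal damping, their smoothing factors are $3/5$ \cite{TOS}, $7/25$ \cite{GH} and $9/41$ \cite{BHK,Brandt,BGMR}, respectively. For $M_h=\Upsilon(\alpha,\beta,\gamma)$ we have
\begin{equation}\label{p2}
p=2\omega\bigl(\alpha+2\beta(x_1+x_2)+4\gamma x_1x_2\bigr),
\end{equation}
so $p$ ranges over the whole space $P=\spn\{1,\ x_1+x_2,\ x_1x_2\}$. The following is \cite[Theorem 3.1]{HLW}, with uniqueness added.

\begin{theorem}\label{thm9}
For the 5-point Laplacian with standard coarsening, the least smoothing factor over all stencils $M_h=\Upsilon(\alpha,\beta,\gamma)$ and all $\omega\in\R$ is
\[
\mu_{\opt}=\frac{9+8\sqrt{10}}{215}\approx0.1595.
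\]
It is attained if and only if $\omega M_h=\omega_{\opt}M_9$, where
\[
M_9=\frac1{24}\Upsilon(44,10,3),\qquad\omega_{\opt}=\frac{309-12\sqrt{10}}{1720}\approx0.1576.
\]
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem} with $z_1=(0,1)$, $z_2=(-1,1)$, $z_3=(-1,-1)$ and
\[
\ell_1=\frac{(1+x_1)(1+x_2)}2,\qquad
\ell_2=\frac{1-x_1-x_2-3x_1x_2}4,\qquad
\ell_3=\frac{(1-x_1)(1-x_2)}4.
\]
Formula \eqref{interp} holds because it holds on a basis of $P$:
\[
1=\ell_1+\ell_2+\ell_3,\qquad x_1+x_2=\ell_1-2\ell_3,\qquad x_1x_2=-\ell_2+\ell_3.
\]
Clearly $\ell_1,\ell_3\ge0$ on $X$. For $\ell_2$ we may assume $x_1\le0$ by symmetry, and then
\[
4\ell_2=(1+x_1)(1-x_2)-2x_1(1+x_2)\ge0.
\]
The values of $s$ at $z_1,z_2,z_3$ are $1,2,4$, so
\[
p_*=\ell_1+\frac{\ell_2}2+\frac{\ell_3}4=\frac{11+5(x_1+x_2)+3x_1x_2}{16}.
\]

It remains to find $\kappa$. For $x\in X$ put $t=(x_1+x_2)/2\in[-1,1]$. Since $x_1x_2\le t^2$,
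\[
s(x)p_*(x)\le g(t):=\tfrac18(1-t)(11+10t+3t^2),
\]
with equality when $x_1=x_2$. The derivative $g'(t)=-\frac18(9t^2+14t+1)$ has one zero below $-1$ and the other at $\tau=(2\sqrt{10}-7)/9\in(-1,0)$. So the maximum of $g$ on $[-1,1]$ is at $\tau$. The point $x_*=(\tau,\tau)$ lies in $X$, and all three $\ell_i$ are positive there. Hence
\[
\kappa=g(\tau)=\frac{272+20\sqrt{10}}{243},\qquad
\frac2{\kappa+1}=\frac{206-8\sqrt{10}}{215},\qquad
\frac{\kappa-1}{\kappa+1}=\frac{9+8\sqrt{10}}{215}.
\]
By \eqref{p2}, the stencil $M_9$ has $p=\frac{16}3\omega p_*$. This is the unique minimizer $2p_*/(\kappa+1)$ exactly when $\omega=\frac3{16}\cdot\frac2{\kappa+1}=\omega_{\opt}$. Since $p$ determines $\omega M_h$, the proof is complete.
\end{proof}

The choice of nodes has a geometric explanation. In the coordinates $(x_1+x_2,\,x_1x_2)$, the elements of $P$ are the affine functions. The convex hull of the image of $X$ is the triangle with vertices $(1,0)$, $(0,-1)$, $(-2,1)$. These vertices are the images of $z_1,z_2,z_3$, and the $\ell_i$ are the barycentric coordinates. The entries $44,10,3$ are thus fixed by three linear conditions: $\frac3{16}M_9$ inverts $A_h$ exactly at the frequencies $(\pi/2,0)$, $(\pi,0)$ and $(\pi,\pi)$.

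\subsection{3D case}
Let $d=3$. As in \cite{HLW}, let $\mathcal T(\alpha,\beta)$, $\alpha,\beta\in\R$, be the 7-point stencil with the entry $h^2\alpha/2$ at the center and $h^2\beta/4$ at the six nearest neighbors. Here $p=\omega(\alpha+\beta(3-s))$ ranges over $P=\spn\{1,s\}$. The same lemma gives \cite[Theorem 3.2]{HLW}, again with uniqueness.

\begin{theorem}\label{thm7}
For the 7-point Laplacian with standard coarsening, the least smoothing factor over all stencils $M_h=\mathcal T(\alpha,\beta)$ and all $\omega\in\R$ is $\mu_{\opt}=25/73$. It is attained if and only if $\omega M_h=\omega_{\opt}M_7$, where $M_7=\mathcal T(8/5,2/5)$ and $\omega_{\opt}=20/73$.
\end{theorem}

\begin{proof}
Since $1\le s\le6$ on $X$, Lemma \ref{lem} applies with $z_1=(0,1,1)$, $z_2=(-1,-1,-1)$, $\ell_1=(6-s)/5$ and $\ell_2=(s-1)/5$. We get $p_*=(7-s)/6$, so $\kappa=49/24$. This value is attained at $x_*=(-\frac16,-\frac16,-\frac16)$, where $s=7/2$ and $\ell_1=\ell_2=1/2$. Thus $\mu_{\opt}=25/73$, and the unique minimizer is $\frac{48}{73}p_*$. The stencil $M_7$ has $p=\frac{12}5\omega p_*$, which gives $\omega_{\opt}=20/73$.
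\end{proof}

Wider 3D stencils were optimized only numerically in \cite{HLW}. Lemma \ref{lem} also settles the 27-point class. For $\alpha,\beta,\gamma,\delta\in\R$, let $\mathcal Q(\alpha,\beta,\gamma,\delta)$ be the $3\times3\times3$ stencil with entries $h^2\alpha$, $h^2\beta$, $h^2\gamma$, $h^2\delta$ at the offsets with $0,1,2,3$ nonzero coordinates, respectively.

\begin{theorem}\label{thm27}
For the 7-point Laplacian with standard coarsening, the least smoothing factor over all stencils $\mathcal Q(\alpha,\beta,\gamma,\delta)$ and all $\omega\in\R$ is
\[
\mu_{\opt}=\frac{\kappa-1}{\kappa+1}\approx0.1970,\qquad\text{where }\ \kappa=\frac{756647+3169\sqrt{3169}}{627264}.
\]
It is attained by $M_{27}=\frac1{1536}\mathcal Q(376,76,22,7)$ with $\omega_{\opt}=2/(\kappa+1)\approx0.8030$.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

The numerical value $0.197$ already appears for a 27-point smoother in a commented-out row of Table 1 in the arXiv source file of \cite{HLW}. A numerically optimized smoother close to $\omega_{\opt}M_{27}$ is listed for the second-order scheme in \cite[Table 1]{Kras}, namely $1.3699\,\mathcal Q(0.1432,0.0284,0.0081,0.0025)$. The approximate smoothing factor reported there, $0.1888$, is below our minimum. With the 7-point Laplacian, however, these coefficients give
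\[
1-sp=1-2(1.3699)(0.1432+4\cdot0.0284+4\cdot0.0081)\approx0.208
\]
at $\theta=(\pi/2,0,0)$, so that smoother is consistent with Theorem \ref{thm27}.

\section{Conclusion}
We have derived the optimality of the 9-point smoother of He, Liu and Wang from a three-point interpolation formula, the Cauchy--Schwarz inequality and the maximization of one cubic. The same lemma handles the symmetric 7-point and 27-point smoothers for the 3D 7-point Laplacian. The method needs an interpolation basis that is nonnegative on the high frequencies, and we do not claim that one exists for other patterns, such as the 19-point stencil.

\section*{Appendix A: a proof of Theorem \ref{thm27}}
Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $x_1,x_2,x_3$. For the stencils $\mathcal Q(\alpha,\beta,\gamma,\delta)$, the polynomial $p=2\omega(\alpha+2\beta e_1+4\gamma e_2+8\delta e_3)$ ranges over $P=\spn\{1,e_1,e_2,e_3\}$. Take the nodes
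\[
z_1=(0,1,1),\quad z_2=(-1,1,1),\quad z_3=(-1,-1,1),\quad z_4=(-1,-1,-1).
\]
Every $p\in P$ is symmetric and affine in each variable. So its minimum on $X$ is attained at a corner of the box $[-1,0]\times[-1,1]^2$. Up to permutation of coordinates, the only corners that are not nodes are $(0,-1,1)$ and $(0,-1,-1)$, and
\[
p(0,-1,1)=\frac{p(z_2)+p(z_3)}2,\qquad p(0,-1,-1)=\frac{p(z_3)+p(z_4)}2.
\]
Thus $p\ge0$ at the nodes implies $p\ge0$ on $X$. Applying this to $\pm p$ shows that only $p=0$ vanishes at all four nodes. Since $\dim P=4$, there is a basis $\ell_1,\dots,\ell_4$ of $P$ with $\ell_i(z_i)=1$ and $\ell_i(z_j)=0$ for $j\ne i$. It satisfies \eqref{interp} and is nonnegative on $X$, so Lemma \ref{lem} applies.

At the nodes, $(e_1,e_2,e_3)$ equals $(2,1,0)$, $(1,-1,-1)$, $(-1,-1,1)$, $(-3,3,-1)$, and $p_*=1/s$ equals $1,\frac12,\frac14,\frac16$. Hence
\[
p_*=\frac{47+19e_1+11e_2+7e_3}{96},
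\]
and $M_{27}$ has $p=\omega p_*$. It remains to compute $96\kappa$, the maximum of $G=96\,sp_*$ on $X$.

Let $x$ be a maximizer, ordered so that $x_1\le x_2\le x_3$; then $x_1\le0$. Suppose that two unequal coordinates $x_i,x_j$ are moved slightly toward each other, with their sum and the third coordinate $x_k$ fixed. This preserves $s>0$ and increases $x_ix_j$, whose coefficient in $96p_*$ is $11+7x_k>0$. So it increases $G$. The move stays in $X$ for the pair $x_2,x_3$, and also for the pair $x_1,x_2$ if $x_1<0$. Therefore $x=(0,t,t)$ with $0\le t\le1$, or $x=(-t,-t,-t)$ with $0<t\le1$. The second form is excluded, because
\[
G(-t,-t,-t)=141-3t(10+24t-26t^2+7t^3)<141=G(0,0,0),
\]
where we used $26t^2\le2+24t$. Finally, $G(0,t,t)=141+20t-43t^2-22t^3$ is concave on $[0,1]$, and its derivative $-2(33t^2+43t-10)$ vanishes at $\tau=(\sqrt{3169}-43)/66\in(0,1)$. The identity
\[
99\,G(0,t,t)=13529+3169t-(66t+43)(33t^2+43t-10)
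\]
gives $\kappa=(13529+3169\tau)/9504$, which is the stated value. \qed

\begin{thebibliography}{99}

\bibitem{BHK}
{\sc M.~Bolten, T.~K. Huckle, and C.~D. Kravvaritis}, {\em Sparse matrix approximations for multigrid methods}, Linear Algebra and its Applications, 502 (2016), pp.~58--76.

\bibitem{Brandt}
{\sc A.~Brandt}, {\em Multi-level adaptive solutions to boundary-value problems}, Mathematics of Computation, 31 (1977), pp.~333--390.

\bibitem{BGMR}
{\sc O.~Br\"oker, M.~J. Grote, C.~Mayer, and A.~Reusken}, {\em Robust parallel smoothing for multigrid via sparse approximate inverses}, SIAM Journal on Scientific Computing, 23 (2001), pp.~1396--1417.

\bibitem{Brown}
{\sc J.~Brown, Y.~He, S.~MacLachlan, M.~Menickelly, and S.~M. Wild}, {\em Tuning multigrid methods with robust optimization and local Fourier analysis}, SIAM Journal on Scientific Computing, 43 (2021), pp.~A109--A138.

\bibitem{GH}
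{\sc C.~Greif and Y.~He}, {\em A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation}, Numerical Linear Algebra with Applications, 30 (2023), e2500.

\bibitem{HLW}
{\sc Y.~He, J.~Liu, and X.-S. Wang}, {\em Optimized sparse approximate inverse smoothers for solving Laplacian linear systems}, arXiv:2206.05543 (2022).

\bibitem{Kras}
{\sc R.~Krasnopolsky, T.~Puro, W.-W. Li, H.~Shang, M.~S. V\"ais\"al\"a, M.-M. Mac Low, M.~Rheinhardt, and M.~Korpi-Lagg}, {\em Iterative Poisson solvers for self-gravity with the GPU code Astaroth}, arXiv:2605.03563 (2026).

\bibitem{Rice}
{\sc J.~R. Rice}, {\em Tchebycheff approximation in several variables}, Transactions of the American Mathematical Society, 109 (1963), pp.~444--466.

\bibitem{RS}
{\sc T.~J. Rivlin and H.~S. Shapiro}, {\em A unified approach to certain problems of approximation and minimization}, Journal of the Society for Industrial and Applied Mathematics, 9 (1961), pp.~670--699.

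\bibitem{TW}
{\sc W.-P. Tang and W.~L. Wan}, {\em Sparse approximate inverse smoother for multigrid}, SIAM Journal on Matrix Analysis and Applications, 21 (2000), pp.~1236--1252.

\bibitem{TOS}
{\sc U.~Trottenberg, C.~W. Oosterlee, and A.~Sch\"uller}, {\em Multigrid}, Academic Press, 2000.

\end{thebibliography}
\end{document}
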